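\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\expval}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\haf}{\operatorname{haf}}

\begin{document}

\title{Joint moments of the $\beta$-Wishart-Laguerre ensemble\\ are \#P-hard for every $\beta>0$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kumar's recursion gives the smallest eigenvalue density of the $\beta$-Wishart-Laguerre ensemble in polynomially many operations when the exponent $\alpha$ of the weight is a non-negative integer. The coefficients of this density are positive combinations of joint moments $\expval{\lambda_1^{k_1}\cdots\lambda_n^{k_n}}$, and the recursion itself runs on integrals whose exponents differ by at most two. We examine how far its efficiency extends to other patterns of exponents. For every fixed real $\beta>0$ and $\alpha>-1$, we prove that computing a joint moment to a prescribed number of binary places is \#P-hard, even if all $k_j\le n^\delta$ for an arbitrary fixed $\delta>0$. The result includes $\beta=1,2,4$, where the generating function of the moments is a determinant or a Pfaffian. For rational $\alpha$ and $\beta$ the moments are \#P-complete after a known denominator is cleared. Exponents of bounded spread can be handled in polynomially many operations, whereas, assuming the exponential time hypothesis, exponents bounded by a suitable power of $\log n$ cannot be handled in polynomial time. We deduce that exact evaluation is also \#P-hard for the fixed trace ensemble with rational parameters and, for $\beta=1,2,4$, for the joint moments of proper delay times and of transmission eigenvalues of a chaotic cavity with ideal leads.
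\end{abstract}

\section{Introduction}

Averages of monomials in the eigenvalues of a classical ensemble are known as joint moments, or Selberg-like integrals. The expectation of any polynomial eigenvalue statistic is a linear combination of them, so they occur in many applications. In the fixed trace Wishart-Laguerre ensemble they describe the Schmidt coefficients of a random pure state~\cite{ZS}. In chaotic scattering they give the correlations of proper delay times~\cite{BFB} and the cumulants of conductance and shot noise~\cite{SSW}. They also enter the exact density of the smallest eigenvalue~\cite{Kumar}.

Several methods of evaluation are known. Aomoto~\cite{Aomoto} found a product formula for exponents that differ by at most one. His integration by parts leads to recurrences for other exponents, see~\cite{SSW,Novaes2011}. One can instead expand the monomial in Schur or Jack polynomials and apply the integral of Kaneko and Kadell~\cite{Kaneko,Kadell}. This is the approach of~\cite{Novaes2008,KSS,CDLV,MRW}. For general exponents both methods run through a superpolynomial number of partitions.

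The smallest eigenvalue density shows that such a proliferation of terms can be misleading. For the weight $\lambda^\alpha e^{-\beta\lambda/2}$ with integer $\alpha\ge0$, Kumar~\cite{Kumar} writes the density as $e^{-\beta nx/2}\sum_r\kappa_rx^r$, and he expresses $\kappa_r$ as a sum of joint moments indexed by partitions. He then bypasses this sum with a recursion, generalizing Edelman's for $\beta=1$~\cite{Edelman}, which produces all $\kappa_r$ in polynomially many operations for any $\beta>0$. Later developments include~\cite{FK,Jeong}. The auxiliary integrals in his proof are averages of $\prod_j(\lambda_j+x)^{k_j}$ with $k_j\in\{\alpha-2,\alpha-1,\alpha\}$, so at $x=0$ they are joint moments of a special kind. This raises the question of whether a better scheme could deliver each of the moments in his sum with comparable efficiency.

Here we prove that no such scheme exists, for any $\beta>0$, unless every counting problem in \#P can be solved in polynomial time. To our knowledge no lower bound for these integrals was known, even at $\beta=2$. The closest results that we know of are the hardness of mixed discriminants and of sums of powers of principal minors~\cite{Gurvits,OM}, and of certain monomial symmetric polynomials~\cite{CLS}. In those problems a graph can be encoded in matrix entries or in the values of variables. A joint moment has no such free coefficients, since its only input is a list of small integers. At $\beta=2$ it is proportional to a mixed discriminant, but of prescribed Hankel matrices, so the general hardness theorem does not apply.

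Section~\ref{SecEns} fixes the notation, and section~\ref{SecMain} states the result together with the recursive upper bound. Section~\ref{SecDimer} deduces the result from two propositions about a monomer-dimer sum. Section~\ref{SecScat} treats chaotic scattering. The longer proofs are in the appendices.

\section{$\beta$-Wishart-Laguerre ensemble and its joint moments}
\label{SecEns}

\subsection{Unrestricted trace ensemble}

We use the normalization of~\cite{Kumar}. The eigenvalues have the density
\begin{equation}\label{JPD}
C_{n,\alpha,\beta}\,|\Delta(\lambda)|^\beta\prod_{j=1}^n\lambda_j^\alpha e^{-\beta\lambda_j/2},\qquad \Delta(\lambda)=\prod_{j<l}(\lambda_l-\lambda_j),
\end{equation}
on $(0,\infty)^n$, where $\beta>0$ and $\alpha>-1$. With $\gamma=n(\alpha+1+\beta(n-1)/2)$, Selberg's integral gives~\cite{Forrester}
\[
C_{n,\alpha,\beta}=\Big(\frac\beta2\Big)^{\gamma}\,\prod_{j=0}^{n-1}\frac{\Gamma(1+\beta/2)}{\Gamma(1+\beta(j+1)/2)\,\Gamma(1+\alpha+\beta j/2)}.
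\]
For a list $k=(k_1,\dots,k_n)$ of non-negative integers we put $|k|=\sum_jk_j$ and
\begin{equation}
M_n(k)=\expval{\lambda_1^{k_1}\cdots\lambda_n^{k_n}}.
\end{equation}
The eigenvalues are unordered, so $M_n(k)$ is symmetric in $k$. We call $\max_jk_j-\min_jk_j$ the \emph{spread} of $k$. The moments in Kumar's formula for $\kappa_r$ are obtained by replacing $n$ with $n-1$ and $\alpha$ with $\beta$.

\subsection{Fixed trace ensemble}

The fixed trace eigenvalues are $\mu_j=\lambda_j/\sum_l\lambda_l$. They are independent of the trace, which has a gamma distribution. Hence
\begin{equation}\label{FT}
\expval{\mu_1^{k_1}\cdots\mu_n^{k_n}}=\Big(\frac\beta2\Big)^{|k|}\frac{\Gamma(\gamma)}{\Gamma(\gamma+|k|)}\,M_n(k).
\end{equation}

\subsection{The computational problem}

The real numbers $\alpha,\beta$ are fixed. To \emph{evaluate} $M_n(k)$ means to take $n$, $k$ and a positive integer $p$ as input, and to return a rational number within $2^{-p}$ of $M_n(k)$. Polynomial time means polynomial in $n+|k|+p$. The inputs are thus written in unary, which only strengthens a lower bound.

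A problem is \#P-hard if every function in \#P can be computed in polynomial time with a subroutine for that problem. A polynomial time algorithm for such a problem would imply $\mathrm P=\mathrm{NP}$. We use Valiant's theorem~\cite{Valiant} that counting the perfect matchings of a graph is \#P-hard.

\section{Joint moments: Recursion relation and lower bound}
\label{SecMain}

We first record what the recursive method achieves. Order $k\ne0$ so that $k_1$ is largest. Let $k^{(j,r)}$ be the list obtained by replacing $(k_1,k_j)$ with $(r,\,k_1+k_j-1-r)$. Then
\begin{equation}\label{Rec}
M_n(k)=\frac{2(k_1+\alpha)}{\beta}\,M_n(k_1-1,k_2,\dots,k_n)+\sum_{j=2}^n\ \sum_{r=k_j}^{k_1-1}M_n\big(k^{(j,r)}\big).
\end{equation}
Relations of this kind are known~\cite{Aomoto,SSW,Novaes2011}. Appendix~\ref{AppRec} gives the short derivation and proves three consequences.
\begin{itemize}
\item[(a)] A moment of spread $d$ can be found with $\binom{n+d}{d}(n+|k|)^{O(1)}$ arithmetic operations, starting from $\alpha$ and $\beta$. This is polynomial for bounded $d$.
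\item[(b)] For a fixed list $k$ of length $n$, the moment $M_N(k,0,\dots,0)$ agrees for all $N\ge n$ with a polynomial in $N$ of degree at most $|k|$.
\item[(c)] Let $\alpha,\beta$ be rational, and let $D$ be a common denominator of $2/\beta$ and $2\alpha/\beta$. Then $D^{|k|}M_n(k)$ is a positive integer, and this function belongs to \#P.
\end{itemize}
As a check, take $n=4$ and $\alpha=\beta=2$. Equation~\eqref{Rec} gives $20$, $45$ and $90$ times $M_4(2,2,1,1)=15120$ for $k=(2,2,2,2)$, $(3,2,2,1)$ and $(3,3,1,1)$. These are the values $302400$, $680400$ and $1360800$ listed in appendix B of~\cite{Kumar}.

Our main result limits any improvement of (a), whether by recursions or by other means.

\begin{theorem}\label{Main}
Fix real numbers $\beta>0$ and $\alpha>-1$.
\begin{enumerate}
\item[(i)] Evaluating $M_n(k)$ is \#P-hard. For each fixed $\delta>0$, it remains so when $n$ is even and all $k_j\le n^\delta$.
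\item[(ii)] If the exponential time hypothesis holds, there is a constant $A$ such that no polynomial time algorithm evaluates $M_n(k)$ on all inputs with $\max_jk_j\le(\log_2n)^A$.
\item[(iii)] If $\alpha,\beta$ are rational and $D$ is as in (c), then $D^{|k|}M_n(k)$ is \#P-complete.
\end{enumerate}
\end{theorem}

The only consequence of the exponential time hypothesis~\cite{IP} that we need is that 3-SAT with $s$ variables cannot be decided in time $2^{O(\sqrt s)}$. We comment on three cases.
\begin{itemize}
\item $\boldsymbol{\beta=2}$. The generating function $\expval{\prod_jw(\lambda_j)}$, with $w(\lambda)=\sum_rw_r\lambda^r$, is a Hankel determinant up to normalization. Its coefficients as a polynomial in the $w_r$ are the joint moments times multinomial factors. These coefficients are hard although the determinant is easy. For integer $\alpha$ we may take $D=1$.
\item $\boldsymbol{\beta=1,4}$. The same holds with a Pfaffian in place of the determinant. For real Wishart matrices of fixed rectangularity we may take $D=1$, and for quaternion ones $D=2$.
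\item $\boldsymbol{\alpha=\beta>0}$. Each $\kappa_r$ is a sum of positive terms, and the sum takes polynomially many operations. The individual terms are \#P-hard. No arithmetic assumption on $\beta$ is needed, so values such as $\beta=e$ and $\beta=\pi$, tabulated in~\cite{Kumar}, are covered.
\end{itemize}

For rational parameters the factor in~\eqref{FT} is an explicit nonzero rational number. This gives the following.

\begin{corollary}
For fixed rational $\beta>0$ and $\alpha>-1$, exact evaluation of the joint moments of the fixed trace ensemble is \#P-hard.
\end{corollary}

\section{Reduction to a monomer-dimer sum}
\label{SecDimer}

For distinct real points $a_1,\dots,a_m$ and complex weights $c_1,\dots,c_m$, define
\begin{equation}\label{Hdef}
H(a;c)=\sum_{\mathcal M}\ \prod_{\{i,j\}\in\mathcal M}\frac1{(a_i-a_j)^4}\prod_{i\ \mathrm{unmatched}}c_i .
\end{equation}
The sum is over all matchings $\mathcal M$ of $\{1,\dots,m\}$, including the empty one. This function has degree at most one in each $c_i$, and
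\begin{equation}\label{Hom}
H(ta;t^{-2}c)=t^{-2m}H(a;c).
\end{equation}

\begin{proposition}\label{PropA}
Fix real $\beta>0$ and $\alpha>-1$. With a subroutine that evaluates $M_n(k)$, one can compute $H(a;c)$ exactly in polynomial time, for distinct $a_i\in\mathbb Q$ and $c_i\in\mathbb Q(\ii)$ written in binary.
\end{proposition}

\begin{proposition}\label{PropB}
Computing $H(a;c)$ exactly, for distinct $a_i\in\mathbb Q$ and $c_i\in\mathbb Q(\ii)$ written in binary, is \#P-hard.
\end{proposition}

Proposition~\ref{PropA} is proved in appendix~\ref{AppPairs}. The idea is that a large exponent holds an eigenvalue near a chosen point, and we hold two eigenvalues near each $a_i$. The mass of such a pair is an entire function of the scaled difference of its exponents. Level repulsion forces this function to have a complex zero, whatever the value of $\beta$. At that zero the pair acts through its quadrupole moment, and two quadrupoles in a logarithmic gas interact as $(a_i-a_j)^{-4}$.

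Proposition~\ref{PropB} is proved in appendix~\ref{AppHard}. Monomer-dimer sums are known to be hard when the graph can be chosen, even if it is planar~\cite{Jerrum}. In~\eqref{Hdef}, however, all edges are present and their weights depend on only $m$ numbers. We show that nested clusters of points can imitate an arbitrary graph. The power $4$ matters, because with the power $2$ the sum is the determinant of a Calogero-Moser Lax matrix, cf.~\cite{SK}.

\begin{proof}[Proof of Theorem~\ref{Main}]
The two propositions show that evaluating $M_n(k)$ without restrictions is \#P-hard. By (b), we can recover $M_n(k)$ by Lagrange interpolation from $M_N(k,0,\dots,0)$ at $|k|+1$ consecutive even values $N\ge n$. This loses $O(|k|\log N)$ bits of accuracy. Starting at $N\ge|k|^{1/\delta}$ proves (i), and (iii) then follows from (c).

For (ii), there is a constant $c$ such that a 3-SAT instance with $s$ variables is decided in polynomial time by queries with $n,|k|,p\le s^c$. Answer each query by interpolation from the first admissible values $N\ge2^{\sqrt s}$. All exponents are then at most $(\log_2N)^{2c}$. A polynomial time algorithm for $A=2c$ would therefore decide 3-SAT in time $2^{O(\sqrt s)}$.
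\end{proof}

\section{Proper delay times and transmission eigenvalues}
\label{SecScat}

In this section $\beta\in\{1,2,4\}$, and we consider a chaotic cavity with ideal leads.

\subsection{Proper delay times}

With $n$ open channels, let $\tau_1,\dots,\tau_n$ be the eigenvalues of the Wigner-Smith matrix, in units of the Heisenberg time. Their reciprocals follow~\eqref{JPD} with $\alpha=\beta n/2$~\cite{BFB}. For even $n$ and $0\le k_j\le\beta n/2$, it follows that
\[
\Big\langle\prod_{j=1}^n\tau_j^{\beta n/2-k_j}\Big\rangle=\frac{C_{n,\beta n/2,\beta}}{C_{n,0,\beta}}\;M_n(k)\big|_{\alpha=0}.
\]
The prefactor is an explicit rational number. Theorem~\ref{Main}(i) with $\delta=1/2$ now gives the following.

\begin{corollary}
For $\beta=1,2,4$, exact evaluation of $\expval{\tau_1^{l_1}\cdots\tau_n^{l_n}}$, for integers $0\le l_j\le\beta n/2$, is \#P-hard.
\end{corollary}

\subsection{Transmission eigenvalues}

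Suppose that two leads carry $n$ and $n+\nu$ channels. The transmission eigenvalues have density proportional to $|\Delta(T)|^\beta\prod_jT_j^\alpha$ on $[0,1]^n$, with $\alpha=\beta(\nu+1)/2-1$~\cite{Beenakker}. Their joint moments are the integrals studied in~\cite{SSW,Novaes2008,KSS}.

\begin{corollary}
For $\beta=1,2,4$ and each fixed integer $\nu\ge0$, exact evaluation of $\expval{T_1^{k_1}\cdots T_n^{k_n}}$ is \#P-hard.
\end{corollary}

\begin{proof}
Put
\[
I_n(k;b)=\int_{[0,1]^n}|\Delta(T)|^\beta\prod_jT_j^{k_j+\alpha}(1-T_j)^b\,dT .
\]
The moments determine $I_n(k;0)$, since Selberg's formula supplies the normalization. Append $q$ variables with a common exponent $K$. They concentrate at $1$ as $K$ grows, so
\begin{equation}\label{Jac}
I_n(k;q\beta)=\lim_{K\to\infty}\frac{I_{n+q}(k,K,\dots,K;0)}{I_q(K,\dots,K;0)} .
\end{equation}
On each of the regions given by an ordering of the variables, $|\Delta|^\beta$ is a polynomial. The integral of $\prod_jT_j^{e_j}$ over $0<T_1<T_2<\dots<1$ is $\prod_r(e_1+\dots+e_r+r)^{-1}$. Here each factor $e_1+\dots+e_r+r$ has the form $lK+h/2$, with integers $0\le l\le q$ and $1\le h\le(n+q+|k|)^{O(1)}$. The product of all these linear forms, raised to the power $n+q$, is thus a common denominator for both integrals in~\eqref{Jac}. It has polynomial degree, and the numerators have no larger degree. Interpolation in $K$ recovers both rational functions, and hence the limit.

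Next we use the formula of Kaneko and Kadell~\cite{Kaneko,Kadell}. For the normalized integrand of $I_n(0;b)$, the average of the Jack polynomial $P_\rho$ with parameter $2/\beta$ is
\[
P_\rho(1,\dots,1)\prod_{i=1}^n\frac{(\alpha+1+\beta(n-i)/2)_{\rho_i}}{(\alpha+b+2+\beta(2n-i-1)/2)_{\rho_i}},
\]
where $(x)_r$ is the rising factorial. Therefore $I_n(k;b)/I_n(0;b)$, multiplied by $\prod_i(\alpha+b+2+\beta(2n-i-1)/2)_{|k|}$, is a polynomial in $b$ of degree at most $n|k|$. We recover it from $b=0,\beta,\dots,n|k|\beta$. Finally, the substitution $T_j=\beta\lambda_j/(2b)$ shows that
\[
M_n(k)=\lim_{b\to\infty}(2b/\beta)^{|k|}\,I_n(k;b)/I_n(0;b),
\]
and Theorem~\ref{Main} applies.
\end{proof}

\section{Summary and Conclusion}

The recursion for the smallest eigenvalue density works with exponents of spread two. For joint moments, the recursive method stays polynomial at every bounded spread. We have shown that high-precision evaluation is \#P-hard at spread $n^\delta$, for all $\beta>0$ and $\alpha>-1$. Under the exponential time hypothesis, polynomial time already fails at a suitable polylogarithmic spread. The determinantal and Pfaffian structures at $\beta=1,2,4$ do not remove this obstruction.

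These are worst-case statements about exact or high-precision values. They do not exclude approximation to a fixed relative accuracy. The range between bounded and polylogarithmic spread also remains open.

\appendix

\section{Proof of the recursion and its consequences}
\label{AppRec}

Integrate by parts in $\lambda_1$. There is no boundary term, since $k_1+\alpha>0$, and the singularities $|\lambda_1-\lambda_j|^{\beta-1}$ are integrable. We obtain
\[
\frac\beta2M_n(k)=(k_1+\alpha)M_n(k_1-1,k_2,\dots,k_n)+\beta\sum_{j=2}^n\Big\langle\frac{\lambda_1^{k_1}\cdots\lambda_n^{k_n}}{\lambda_1-\lambda_j}\Big\rangle .
\]
Symmetrizing in $\lambda_1,\lambda_j$ replaces $\lambda_1^{k_1}\lambda_j^{k_j}/(\lambda_1-\lambda_j)$ by $\frac12\sum_{r=k_j}^{k_1-1}\lambda_1^r\lambda_j^{k_1+k_j-1-r}$. This gives~\eqref{Rec}.

For (a), absorb $k_0=\min_jk_j$ into $\alpha$. This produces the factor $(2/\beta)^{nk_0}\prod_{j=0}^{n-1}(1+\alpha+\beta j/2)_{k_0}$. The recursion then stays among the $\binom{n+d}d$ multisets of $n$ elements of $\{0,\dots,d\}$.

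For (b), use induction on $|k|$. The $N-n$ appended zeros contribute equal terms to~\eqref{Rec}. Each such term is a sum of moments of lists of length $n+1$ and total degree $|k|-1$, padded with zeros. It is therefore a polynomial of degree at most $|k|-1$ for $N\ge n+1$. Its product with $N-n$ gives the correct contribution for $N=n$ as well. The induction hypothesis covers the other terms directly.

For (c), the recursion for $D^{|k|}M_n(k)$ has positive integer coefficients and reaches $M_n(0)=1$ after $|k|$ steps. It counts the paths of a nondeterministic machine that, at each step, chooses one term with multiplicity.

\section{Proof of Proposition~\ref{PropA}}
\label{AppPairs}

We call a quantity \emph{computable} if, using the subroutine, it can be found within $2^{-p}$ in time polynomial in $p$ and the size of the data. The parameters $\alpha,\beta$ are computable, because $M_1(1)=2(\alpha+1)/\beta$ and $M_1(2)/M_1(1)-M_1(1)=2/\beta$. By standard algorithms, so are the powers, exponentials and gamma values below. Interpolation at polynomially many rational nodes of polynomial length loses only polynomially many bits. The letter $C$ denotes constants that depend only on $\alpha,\beta$.

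\subsection{A zero of the mass of a pair}

Consider the entire function
\[
\psi(u)=\int_{\mathbb R}|z|^\beta e^{-z^2+uz}\,dz=\sum_{r\ge0}\Gamma\Big(r+\frac{\beta+1}2\Big)\frac{u^{2r}}{(2r)!}.
\]
Integration by parts gives $2\psi''=u\psi'+(\beta+1)\psi$. The real function $y\mapsto\psi(\ii y)$ is the Fourier transform of $|z|^\beta e^{-z^2}$, which is continuous and vanishes at $z=0$. Hence $\int\psi(\ii y)e^{-\eta y^2}dy\to0$ as $\eta\downarrow0$. Since $\psi(0)>0$, the function $\psi(\ii y)$ must take negative values. Fix a zero $u_0\ne0$ of $\psi$ on the imaginary axis. The differential equation shows that this zero is simple and that
\begin{equation}\label{Zero}
\psi''(u_0)=\tfrac12u_0\psi'(u_0)\ne0 .
\end{equation}
Bisection from a fixed interval shows that $u_0$ is computable.

\subsection{Extraction of the quadrupole interaction}

Fix $\omega$ with $\omega^2=-6\beta$. When a formula containing $i$ appears in the second argument of $H$, it denotes the $i$-th weight.

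\begin{lemma}\label{Pairs}
Let $a_1,\dots,a_m,b_1,\dots,b_s$ be distinct positive integers and let $c_1,\dots,c_m$ be integers. Let the integer $S$ bound $2m+s$ and the absolute values of all these numbers. Put
\[
\sigma_i=\sum_{j\ne i}\frac2{(a_i-a_j)^2}+\sum_{l=1}^s\frac1{(a_i-b_l)^2}.
\]
The coefficients of the polynomial $(U,V)\mapsto H(a;\,U+Vc_i+\omega\sigma_i/6)$ are computable in time polynomial in $S$ and $p$.
\end{lemma}

\begin{proof}
\emph{Step 1: the exponents.} Let $n=2m+s$ and
\[
(x_1,\dots,x_n)=(a_1,a_1,\dots,a_m,a_m,b_1,\dots,b_s).
\]
For parameters $u,v$, put $t_{2i-1}=-t_{2i}=(u+vc_i/S)/2$ for $i\le m$, and $t_j=0$ for $j>2m$. Let $K\ge CS$ be an integer, to be chosen in Step 3, and let $R=K^2$. We call the subroutine with
\[
k_j=A_j+L^4t_j,\qquad A_j=L^8+L^5x_j,
\]
at the $K^3$ nodes
\begin{equation}\label{Nodes}
u,v\in\{1/K,2/K,\dots,1\},\qquad L\in2KSR^2\cdot\{1,\dots,K\}.
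\end{equation}
These $k_j$ are positive integers bounded by a polynomial in $K$.

Write $\eps=1/L$ and $\theta_j=1+\eps^3x_j$, and substitute $\beta\lambda_j/2=A_j+L^4z_j$. Define
\begin{align*}
\phi_j(z)&=(\theta_j\eps^{-8}+t_j\eps^{-4}+\alpha)\log(1+\eps^4z/\theta_j)-\eps^{-4}z,\\
W(\zeta)&=\prod_{j<l,\ x_j\ne x_l}\Big(1+\frac{\zeta_j-\zeta_l}{x_j-x_l}\Big)^\beta,\\
J(\eps,u,v;z)&=W(\eps z)\prod_{i=1}^m|z_{2i-1}-z_{2i}|^\beta\prod_{j=1}^ne^{\phi_j(z_j)} .
\end{align*}
At the nodes we have $M_n(k)=\mathcal N\int|J|\,dz$. The integral is over $z_j>-\theta_j\eps^{-4}$, and
\[
\mathcal N=C_{n,\alpha,\beta}\Big(\frac2\beta\Big)^{\gamma+|k|}L^{4n+5\beta n(n-1)/2-\beta m}\prod_jA_j^{k_j+\alpha}e^{-A_j}\prod_{j<l,\ x_j\ne x_l}|x_j-x_l|^\beta .
\]
Since $|\log\mathcal N|$ is polynomially bounded, $\int|J|\,dz$ is computable.

\emph{Step 2: truncation.} Let $\rho=5(|u_0|+1)$. Take complex $\eps,u,v$ with $|u|,|v|\le\rho$. Expanding the logarithm shows that $\phi_j$ is holomorphic at $\eps=0$, with Taylor coefficients polynomial in $z$. For real $z$ and $|\eps|\le\max(R,|z|)^{-2}$ it gives
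\begin{equation}\label{Phi}
\big|\phi_j(z)+z^2/2-t_jz\big|\le CS|\eps|^3(1+|z|)^3\le1 .
\end{equation}
For $|\eps|\le1$ we also have
\begin{equation}\label{Vand}
|W(\eps z)|\prod_i|z_{2i-1}-z_{2i}|^\beta\le\prod_j(1+|z_j|)^{\beta n}\le\prod_je^{\beta n|z_j|}.
\end{equation}
Thus, for $z\in\mathbb R^n$ and $|\eps|\le\max(R,\|z\|_\infty)^{-2}$, the function $J$ is holomorphic in $(\eps,u,v)$ and
\begin{equation}\label{Jbound}
|J|\le\prod_je^{1-z_j^2/2+Cn|z_j|}.
\end{equation}
It follows that
\[
F(\eps,u,v)=\int_{[-R,R]^n}J\,dz
\]
is holomorphic and bounded by $e^{Cn^3}$ on the polydisc $|\eps|\le R^{-2}$, $|u|,|v|\le\rho$.

At a node, $J\ge0$ on the cube $[-R,R]^n$. There $\phi_j$ is real and concave on its whole domain, with $\phi_j(0)=0$, and $\phi_j(\pm R)\le-R^2/4$ by~\eqref{Phi}. So $\phi_j(z)\le-R|z|/4\le-(\beta n+1)|z|$ for $|z|\ge R$. By~\eqref{Vand}, the integral of $|J|$ outside the cube is at most $e^{Cn^3-R}$. We therefore know $F$ at the nodes within $e^{Cn^3-R}$.

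\emph{Step 3: continuation to the zero.} Suppose that a holomorphic function is bounded by $1$ on the unit disc, and interpolate it at $K$ points of the disc of radius $1/5$. By Hermite's remainder formula, the error on the smaller disc is at most $\frac54\,2^{-K}$.

Apply this successively in the three variables $R^2\eps$, $u/\rho$ and $v/\rho$. In each of them the nodes~\eqref{Nodes} lie in the smaller disc and are at least $1/(CK^4)$ apart. Errors in the data are thus amplified by at most $K^{CK}$. We obtain an explicit polynomial which differs from $F$ by at most
\[
E=e^{Cn^3}\big(2^{-K}+K^{CK}e^{-K^2}\big)
\]
for $|\eps|\le R^{-2}/5$ and $|u|,|v|\le|u_0|+1$.

Let $U,V\in[0,1]$ be rational. By Cauchy's estimate, this polynomial gives the coefficient of $\eps^{2m}$ in $F(\eps,u_0+\eps^2U,\eps^2V)$ within $(5R^2)^{2m}E$. That coefficient is the part over the cube of
\[
\Phi(U,V)=\int_{\mathbb R^n}[\eps^{2m}]\,J(\eps,u_0+\eps^2U,\eps^2V;z)\,dz .
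\]
Outside the cube, Cauchy's estimate bounds the integrand by $\|z\|_\infty^{4m}$ times the right side of~\eqref{Jbound}. This region contributes at most $e^{Cn^3-R}$. A value of $K$ polynomial in $S$ and $p$ makes the total error less than $2^{-p}$. Hence $\Phi(U,V)$ is computable.

\emph{Step 4: evaluation of $\Phi$.} Expand in powers of $\eps$ and integrate term by term, one site at a time. By~\eqref{Phi}, $e^{\phi_j(z)}=e^{-z^2/2+t_jz}(1+O(\eps^3))$. Integration over a variable $z_j$ with $j>2m$ sends a power series $G(\eps z_j)$ to $\sqrt{2\pi}\,G(0)+O(\eps)$.

For the $i$-th pair, write $z_{2i-1}=y+z$, $z_{2i}=y-z$ and $e_i=U+Vc_i/S$. Its weight is
\[
2^{\beta+1}|z|^\beta e^{-y^2-z^2+(u_0+\eps^2e_i)z}\,(1+O(\eps^3))\,dy\,dz .
\]
The function $W(\eps z)$ is symmetric in the two variables of the pair. As a series in them, it has the form $G_0(\eps y)+\eps^2z^2G_2(\eps y)+O(\eps^4)$. Using $\psi(u_0)=0$ and~\eqref{Zero}, we find that integration sends such a series to
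\[
2^{\beta+1}\sqrt\pi\,\psi''(u_0)\,\eps^2\Big(\frac{2e_i}{u_0}G_0(0)+G_2(0)\Big)+O(\eps^3).
\]
Every pair supplies a factor $\eps^2$, so only these leading terms contribute to the coefficient of $\eps^{2m}$. Therefore
\[
\Phi=B\prod_{i=1}^m\Big(\frac{2e_i}{u_0}[\zeta_i^0]+[\zeta_i^2]\Big)\,W(\zeta_1,-\zeta_1,\dots,\zeta_m,-\zeta_m,0,\dots,0),
\]
where $B=(2^{\beta+1}\sqrt\pi\,\psi''(u_0))^m(2\pi)^{s/2}\ne0$.

A pair and a single point at distance $x$ contribute $(1-\zeta_i^2/x^2)^\beta$ to $W$. Two pairs at distance $x$ contribute the $\beta$-th power of $1-2(\zeta_i^2+\zeta_j^2)/x^2+(\zeta_i^2-\zeta_j^2)^2/x^4$. Taking logarithms, we get, modulo $\zeta_1^4,\dots,\zeta_m^4$,
\[
W\equiv\exp\Big(-\beta\sum_i\sigma_i\zeta_i^2-6\beta\sum_{i<j}\frac{\zeta_i^2\zeta_j^2}{(a_i-a_j)^4}\Big).
\]
Expanding the exponential and using $-\beta=\omega^2/6$ gives
\[
\Phi(U,V)=B\,\omega^m\,H\Big(a;\ \frac{2(U+Vc_i/S)}{\omega u_0}+\frac{\omega\sigma_i}6\Big).
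\]
This is a polynomial of degree at most $m$ in $U,V$. Interpolation and a rescaling of $U,V$ finish the proof.
\end{proof}

\subsection{Removal of the shifts $\sigma_i$}

Let the $a_i$ be distinct positive integers and the $c_i$ integers, all in unary. Take integers $0\le q\le m$ and $N>q$. Apply Lemma~\ref{Pairs} with the pairs at $Na_i$ and with single points at $Na_i+l$, for all $i$ and $1\le l\le q$. Then
\[
\sigma_i=\sum_{l=1}^q\frac1{l^2}+\frac{\tilde\sigma_i(1/N)}{N^2},\qquad
\tilde\sigma_i(h)=\sum_{j\ne i}\Big(\frac2{(a_i-a_j)^2}+\sum_{l=1}^q\frac1{(a_i-a_j-lh)^2}\Big).
\]
Choose $U=-(\omega/6)\sum_{l\le q}l^{-2}$ and $V=N^{-2}$. By~\eqref{Hom}, the value $H(a;c_i+\omega\tilde\sigma_i(h)/6)$ is computable at $h=1/N$. Its product with $\prod_{i\ne j}\prod_{l\le q}(a_i-a_j-lh)^2$ is a polynomial in $h$ of degree at most $2m^2q$. Interpolating to $h=0$ yields
\[
H\Big(a;\ c_i+\frac{\omega(q+2)}6\sum_{j\ne i}\frac1{(a_i-a_j)^2}\Big).
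\]
This is a polynomial in $q$ of degree at most $m$. A second interpolation, to $q=-2$, shows that $H(a;c)$ is computable.

\subsection{From unary to binary arguments}

The function $\tilde H=\Delta(a)^4H(a;c)$ is a polynomial in $(a,c)$ of degree at most $2m^2$. Its coefficients are integers with polynomially many bits. By rounding, we can compute it exactly at the unary arguments just considered.

Now let $(a,c)$ be rational with common denominator $Q$. Then $Q^{2m^2}\tilde H(a;c)$ is an integer with polynomially many bits. For a prime $\ell$ not dividing $Q$, reduce the coordinates modulo $\ell$, and choose integer representatives with $i\ell\le a_i'<(i+1)\ell$ and $0\le c_i'<\ell$. The value $\tilde H(a';c')$ gives the required integer modulo $\ell$. Polynomially many primes of polynomial size then determine it, by the Chinese remainder theorem.

Finally, if $c=c'+\ii c''$ with rational $c',c''$, we interpolate the polynomial $t\mapsto H(a;c'+tc'')$ and set $t=\ii$. This proves Proposition~\ref{PropA}.

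\section{Proof of Proposition~\ref{PropB}}
\label{AppHard}

We use the familiar Gaussian representation of monomer-dimer sums, see e.g.~\cite{ACM}. The merging of points in Lemma~\ref{Cluster} is modelled on the operator product expansion of a free field.

\subsection{Joining clusters}

Let $f$ range over functions holomorphic in the unit disc and continuous on its closure, with the supremum norm. We consider two kinds of functionals. A \emph{cluster of $P$ points} is
\[
F[f]=w\,H\big(a;\,c_1+f(a_1),\dots,c_P+f(a_P)\big),
\]
with distinct rational $a_l\in(-1,1)$ and $w,c_l\in\mathbb Q(\ii)$. A \emph{target of order $R$} is
\[
T[f]=c+\sum_{r=0}^Rc_rf^{(r)}(0),\qquad c,c_r\in\mathbb Q(\ii).
\]
For any functional put $\|F\|=\sup_{\|f\|\le1}|F[f]|$. If $t\mapsto F[tf]$ is always a polynomial of degree at most $P$, the maximum principle gives
\begin{equation}\label{Bern}
|F[f]|\le\|F\|\max(1,\|f\|)^P .
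\end{equation}

Let $x_i=4(i-1)$ for $1\le i\le m$. For $i<j$ expand
\[
(x_i+z-x_j-z')^{-4}=\sum_{r\ge0}z^rg_{ijr}(z').
\]
Cauchy's estimate on $|z|=2$ gives $\|g_{ijr}\|\le2^{-r}$. With independent standard complex Gaussians $\zeta_{ijr}$, define
\[
\xi_i(z)=\sum_{j>i}\sum_r\zeta_{ijr}\,2^{-r/2}z^r+\sum_{j<i}\sum_r\overline{\zeta_{jir}}\,2^{r/2}g_{jir}(z).
\]
Then $\mathbb E\,\xi_i(z)\xi_j(z')$ equals $(x_i+z-x_j-z')^{-4}$ for $i\ne j$, and it vanishes for $i=j$. Minkowski's inequality gives $\mathbb E(1+\|\xi_i\|)^q\le(4m\sqrt q)^q$ for $q\ge1$. For $f$ holomorphic near the closed unit discs centred at the $x_i$, put
\[
(F_1\star\cdots\star F_m)[f]=\mathbb E\prod_{i=1}^mF_i\big[f(x_i+\cdot)+\xi_i\big].
\]

Suppose that the $F_i$ are clusters. Expand each factor in the values of $\xi_i$ and apply Wick's theorem. The pairings supply exactly the dimers that join different clusters. Hence $F_1\star\cdots\star F_m$ is the product of the prefactors $w$ times the sum~\eqref{Hdef} on the union of the translated point sets, with $f$ added to the weights.

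Suppose further that each $F_i$ has $P$ points, and that $T_i$ are targets with $\|T_i\|\le B$ and $\|F_i-T_i\|\le\eta\le1$. Replace the factors one at a time, and use~\eqref{Bern} and H\"older's inequality. If $|f|\le1$ on the discs, this gives
\begin{equation}\label{Glue}
\big|(F_1\star\cdots\star F_m)[f]-(T_1\star\cdots\star T_m)[f]\big|\le m\eta\,(B+1)^{m-1}\big(4m\sqrt{mP}\big)^{mP}.
\end{equation}

\subsection{Approximating a target by a cluster}

Let $R_0=0$ and $R_{\nu+1}=R_\nu+1+\lfloor R_\nu/7\rfloor$. Then $(8/7)^{\nu-1}\le R_\nu\le2^\nu$ for $\nu\ge1$. In particular, $2^\nu$ is bounded by a polynomial in $R_\nu$.

\begin{lemma}\label{Cluster}
Let $\Lambda$ be a positive integer, and let $T$ be a target of order $R_\nu$ whose coefficients have modulus at most $2^\Lambda$. A cluster $F$ of $2^\nu$ points with $\|F-T\|\le2^{-\Lambda}$ can be constructed in time polynomial in $2^\nu$, $\Lambda$ and the bit length of $T$.
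\end{lemma}

\begin{proof}
For $\nu=0$, replace $c_0$ by $2^{-\Lambda}$ if it is zero. Then $c+c_0f(0)=c_0H(0;c/c_0+f(0))$ is a cluster of one point.

For the inductive step put $R=R_\nu$ and $j=1+\lfloor R/7\rfloor$, so that
\begin{equation}\label{jR}
R<7j\le R+7 .
\end{equation}
Let $T$ have order $R+j$. We write $\lesssim$ for an inequality up to a factor whose logarithm is bounded by a fixed polynomial in $2^\nu$. It suffices to achieve $\|F-T\|\lesssim2^{-\Lambda}$, since we can first increase $\Lambda$ by such a polynomial. Round the coefficients of $T$ to $2^{-\Lambda}\mathbb Z[\ii]$. Let $\|f\|\le1$, and put $\eps=2^{-2-\lceil4\Lambda/j\rceil}$. Then
\[
\eps\le1/4,\qquad 2^{4\Lambda}\le\eps^{-j}\lesssim2^{4\Lambda}.
\]

\emph{Step 1: finite differences.} Let $h=R-2j+2\ge0$ and $g=f^{(h)}$. Let $\Pi g$ be the polynomial of degree less than $4j-2$ whose derivatives of orders $0,\dots,2j-2$ agree with those of $g$ at $0$ and at $\eps$. By scaling,
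\[
(\Pi g)^{(i)}(0)=\sum_{l=0}^{2j-2}\eps^{l-i}\big(u_{il}\,g^{(l)}(0)+v_{il}\,g^{(l)}(\eps)\big).
\]
The rational numbers $u_{il},v_{il}$ do not depend on $\eps$, and Cramer's rule gives $|u_{il}|,|v_{il}|\lesssim1$. The formula returns $g^{(i)}(0)$ when $g$ is a polynomial of degree less than $4j-2$. Applying it to the Taylor remainder of $g$, we obtain
\[
|(\Pi g)^{(i)}(0)-g^{(i)}(0)|\lesssim\eps^{4j-2-i}\le\eps^j\qquad(i\le3j-2).
\]
For $R<r\le R+j$ we have $r-h\le3j-2$. In $T$, replace each such $f^{(r)}(0)$ by $(\Pi g)^{(r-h)}(0)$. This gives
\begin{equation}\label{Split}
\big|T[f]-c-\ell_1[f]-\ell_2[f]\big|\lesssim2^{-\Lambda}.
\end{equation}
Here $\ell_1$ and $\ell_2$ are linear combinations of the derivatives of order at most $R$ at $0$ and at $\eps$, respectively. Their coefficients have modulus $\lesssim2^\Lambda\eps^{2-3j}$.

\emph{Step 2: a large coupling.} For $s\in\{0,\pm2^{-\Lambda}\}$, subtract $s\eps^{-1}f^{(R)}(0)$ from $\ell_1$ and add $s\eps^{-1}f^{(R)}(\eps)$ to $\ell_2$. This preserves~\eqref{Split} and the bound on the coefficients. Let $\chi$ be the result of applying $\ell_1$ in $x$ and $\ell_2$ in $y$ to $(x-y)^{-4}$. It is a quadratic polynomial in $s$, and its leading coefficient has modulus $\frac16(2R+3)!\,\eps^{-2R-6}$. Taking a second difference shows that one of the three values of $s$ gives the lower bound in
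\[
\tfrac12\,2^{-2\Lambda}\eps^{-2R-6}\le|\chi|\lesssim2^{2\Lambda}\eps^{-2R-6j}.
\]
The upper bound follows from the size of the coefficients. Fix that value of $s$, and let $X$ be a root of largest modulus of $X^2-cX+\chi=0$. Then $|\chi|^{1/2}\le|X|\le|c|+|\chi|^{1/2}$. By~\eqref{jR},
\[
1\le2^{-\Lambda-1}\eps^{-R-3}\le|X|\lesssim2^\Lambda\eps^{-R-3j}\lesssim2^{41\Lambda}.
\]
Round $X$ to $2^{-\Lambda-1}\mathbb Z[\ii]$. Since $|\chi|\le|X|^2$ before rounding, we have $|X+\chi/X-c|\lesssim2^{-\Lambda}$ afterwards. Now
\begin{equation}\label{Prod}
\frac{(X+\ell_1)(X+\ell_2)+\chi}{X}=X+\frac\chi X+\ell_1+\ell_2+\frac{\ell_1\ell_2}X .
\end{equation}
By~\eqref{jR} again, the last term has modulus
\[
\lesssim2^{3\Lambda}\eps^{R+7-6j}\le2^{3\Lambda}\eps^j\le2^{-\Lambda}.
\]
So~\eqref{Prod} differs from $T[f]$ by $\lesssim2^{-\Lambda}$. (For the kernel $(x-y)^{-2}$, the power of $\eps$ in the last estimate would be zero at $R=0$, and the induction could not start.)

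\emph{Step 3: the two halves.} Put $\tilde f(z)=(\eps/4)^2f(\eps z/4)$. This function is bounded by $1$ on the unit discs centred at $0$ and $4$. Define targets $T_1,T_2$ of order $R$ by
\[
T_1[\tilde f]=X+\ell_1[f],\qquad T_2[\tilde f(4+\cdot)]=X+\ell_2[f].
\]
Their coefficients have modulus $\lesssim2^\Lambda\eps^{-R-3j}\lesssim2^{41\Lambda}$. The rescaling preserves the kernel $(x-y)^{-4}$, so $(T_1\star T_2)[\tilde f]$ is the numerator in~\eqref{Prod}.

Apply the induction hypothesis to $T_1,T_2$ with a parameter $\Lambda'=42\Lambda+2^{O(\nu+1)}$. It gives clusters $F_1,F_2$, and we set
\[
F[f]=X^{-1}(F_1\star F_2)[\tilde f].
\]
By~\eqref{Glue}, $\|F-T\|\lesssim2^{-\Lambda}$. By~\eqref{Hom}, $F$ is a cluster of $2^{\nu+1}$ points, all lying in $(-\eps/4,5\eps/4)$.

For order $R_\nu$ the construction makes fewer than $2^{\nu+1}$ calls. In each of them the accuracy parameter is at most $42^\nu(\Lambda+2^{O(\nu+1)})$, which is polynomial in $2^\nu$ and $\Lambda$. Because of the rounding, each call passes on targets whose length is polynomial in these quantities. The total time is therefore polynomial.
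\end{proof}

\subsection{Counting perfect matchings}

Let $A$ be the adjacency matrix of a graph with an even number $m$ of vertices. The hafnian $\haf G$ of a symmetric array $G$ is the sum over perfect matchings of $\{1,\dots,m\}$ of the products of the corresponding entries. Thus $\haf A$ counts the perfect matchings of the graph. If $T_1,\dots,T_m$ are targets with zero constant term, Wick's theorem gives
\begin{equation}\label{Haf}
(T_1\star\cdots\star T_m)[0]=\haf G,\qquad G_{ij}=\mathbb E\,T_i[\xi_i]\,T_j[\xi_j].
\end{equation}
We prescribe $G$ near one base point and then interpolate. A similar local inversion is used by Bl\"aser and Jindal~\cite{BJ} for symmetric polynomials.

Fix $i$. A nontrivial linear combination of the functions $(x_i+z-x_l)^{-4}$, $l\ne i$, is a nonzero rational function whose numerator has degree less than $4m$. The Taylor polynomials of degree $4m$ of these functions at $z=0$ are therefore linearly independent. By linear algebra over $\mathbb Q$ we find, in polynomial time, targets $U_{ij}$ of order $4m$ with zero constant term such that
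\[
U_{ij}\big[(x_i+\cdot-x_l)^{-4}\big]=\delta_{jl}\qquad(j,l\ne i).
\]
Take $T_i[f]=f(0)+\sum_{j>i}y_{ij}U_{ij}[f]$. Then, for $i<j$,
\[
G_{ij}=G^0_{ij}+y_{ij}+Q_{ij}(y),\qquad G^0_{ij}=(x_i-x_j)^{-4},
\]
where $Q$ is an explicit homogeneous quadratic map. In the maximum norm it satisfies
\[
\|Q(y)-Q(y')\|\le B(\|y\|+\|y'\|)\,\|y-y'\|
\]
for a positive integer $B$ with polynomially many bits.

For $0\le t\le1/(8B)$, the map $y\mapsto tA-Q(y)$ sends the ball $\|y\|\le2t$ into itself with Lipschitz constant at most $1/2$. Its fixed point gives $G=G^0+tA$. Iteration with rounding finds this point to $p$ bits in polynomial time.

Let $\nu$ be least with $R_\nu\ge4m$, so that $2^\nu$ is polynomial in $m$. Replace each $T_i$ by the cluster of Lemma~\ref{Cluster}. By~\eqref{Glue} and~\eqref{Haf}, a value of $\Lambda$ polynomial in $m$ and $p$ lets us obtain $\haf(G^0+tA)$ within $2^{-p}$. This takes one evaluation of $H$ on $m2^\nu$ rational points, with weights in $\mathbb Q(\ii)$.

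Finally, $\haf(G^0+tA)$ is a polynomial in $t$ of degree at most $m/2$, and its coefficient of $t^{m/2}$ is $\haf A$. Interpolate at $m/2+1$ equally spaced points of $[0,1/(8B)]$. This loses polynomially many bits, and rounding to the nearest integer gives $\haf A$. Proposition~\ref{PropB} follows from Valiant's theorem.

\end{document}
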